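# THE ADMISSIBLE WEIGHTS OF A WEIGHTED-PATH FOLLOWING INTERIOR-POINT ALGORITHM FOR CARTESIAN $P_*(\kappa)$-LCP OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted-path following methods are designed for starting points that are not centered. We determine, up to absolute constant factors, which weights can be used in the full Nesterov–Todd step algorithm of Mansouri, Pirhaji and Zangiabadi for Cartesian $P_*(\kappa)$-linear complementarity problems over a product of irreducible symmetric cones. Subtract one from the condition number of each block of the weight, and let $\Sigma$ be the sum of the $\lceil(1+4\kappa)^{1/4}\rceil$ largest of these numbers. If $\Sigma$ exceeds a large constant, then for every update parameter $\theta\le 1/2$ there is a problem over the same cone on which the iteration, started exactly on the weighted path, leaves the cone. If $\Sigma$ is below a small constant and the start is close enough to the weighted path, then for a suitable $\theta$ the algorithm needs $O\big((1+4\kappa)^{3/4}\log(2+\kappa)\sqrt{r\delta_c}\,\log\frac{\mathbf{Tr}(x^0\diamond s^0)}{\varepsilon}\big)$ iterations on every problem of the class. Here $r$ is the rank and $\delta_c$ is the squared condition number of the weight.

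*Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Linear complementarity problem, Cartesian $P_*(\kappa)$-property, weighted path, Nesterov–Todd step.

## 1. Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of simple Euclidean Jordan algebras (EJAs), of total rank $r$ and with cone of squares $\mathcal K$. Given a linear operator $\mathcal A$ on $\mathcal V$ and $b\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$s=\mathcal Ax+b,\qquad \langle x,s\rangle=0. \tag{1}$$

Kojima et al. [10] developed interior-point methods (IPMs) for $P_*(\kappa)$-problems over the orthant, and Luo and Xiu [11] treated the Cartesian $P_*(\kappa)$-SCLCP. The full Nesterov–Todd (NT) step method of Wang and Lesaja [21] halves the duality gap in $O((1+4\kappa)\sqrt r)$ iterations. For the orthant, Ma, Végh and Vladu [12] recently obtained $O(\min\{(1+\kappa)\sqrt r,\ r^{9/8}\sqrt{1+\kappa}\})$.

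Jansen et al. [8] and Darvay [5] followed weighted targets in linear optimization, so that the start need not be near the central path. Sturm and Zhang [18] defined weighted centers for semidefinite optimization through the symmetric primal-dual scaling. Chua [3, 4] developed target-following methods based on different centers, and Tang et al. [19] studied a weighted path for second-order cones.

Mansouri, Pirhaji and Zangiabadi [13] carried Darvay's method over to the Cartesian $P_*(\kappa)$-SCLCP and stated a polynomial bound for arbitrary weights. However, the proof of [13, Lemma 5.7] estimates the distance from the new scaled point to the target by using a relation that controls only eigenvalues. A step also rotates the Jordan frame of the scaled point, and this matters in every block where the target is not a multiple of the identity. We ask for which weights the algorithm is nevertheless correct.

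For $w\in\operatorname{int}\mathcal K$ with blocks $w_j$, put

$$\chi_j(w):=\frac{\lambda_{\max}(w_j)}{\lambda_{\min}(w_j)}-1,\qquad \delta_c(w):=\frac{\lambda_{\max}(w)^2}{\lambda_{\min}(w)^2}.$$

Let $\Sigma_\kappa(w)$ be the sum of the $\lceil(1+4\kappa)^{1/4}\rceil$ largest $\chi_j(w)$, or of all of them if there are fewer. We prove that there are absolute constants $c_*,C_*>0$ such that the following holds for every $\mathcal V$, every $\kappa\ge0$ and every weight $w$.

- If $\Sigma_\kappa(w)\le c_*$, then with suitable parameters the algorithm is correct on every Cartesian $P_*(\kappa)$-SCLCP. It needs $O\big((1+4\kappa)^{3/4}\log(2+\kappa)\sqrt{r\delta_c(w)}\big)$ iterations per halving of the gap (Theorem 5.6).
- If $\Sigma_\kappa(w)\ge C_*$, then for every update parameter $\theta\in(0,1/2]$ there is a Cartesian $P_*(\kappa)$-SCLCP over $\mathcal K$ on which the iteration leaves $\mathcal K$ from an exact $w$-center (Theorem 6.4).

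Thus the guarantee of [13] cannot hold for all weights. The largest bound on $\delta_c$ under which it holds for all cones is $1+\Theta((1+4\kappa)^{-1/4})$. For admissible weights, on the other hand, the dependence on $\kappa$ is better than stated there. For a central weight, our bound improves on [21] when $\kappa$ is large, and also on [12] if in addition $\kappa^{1/4}\log\kappa=o(r^{5/8})$.

The convergence proof uses a weighted norm that appears only in the analysis. Ma, Végh and Vladu [12] use this device with weights from a theorem of Rump [14], which bound the individual entries of the Newton matrix. We need a bound on an operator norm that is independent of the number and sizes of the blocks, and this is supplied by Theorem 5.4. The counterexample starts from the cyclic shift and the matrix $(\operatorname{sgn}(l-j))$, which are classical extremal examples in the theory of $P$-matrices and their Cayley transforms; see Kellogg [9] and Rump [14, 15].

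Section 2 collects facts about EJAs. Sections 3 and 4 describe the search directions and the algorithm. Section 5 proves convergence, Section 6 constructs the counterexamples, and Section 7 concludes.

## 2. Preliminaries

We write $\diamond$ for the Jordan product, $e$ for the identity element, $L(x)$ for multiplication by $x$, and $P(x):=2L(x)^2-L(x^2)$. The inner product is $\langle x,s\rangle=\mathbf{Tr}(x\diamond s)$. We also use the following notation.

- **Norms:** $\|x\|$ is the Frobenius norm, $|x_j|$ is the Frobenius norm of the $j$-th block, and $\|x\|_{\rm sp}$ is the largest absolute eigenvalue. For real vectors and for operators, $\|\cdot\|$ is the Euclidean and the operator norm.
- **Handicap:** $H:=\sqrt{1+4\kappa}$ and $h(t):=t+4\kappa t_+$. The function $h$ is positively homogeneous, with slopes $1$ and $H^2$.
- **Constants:** $c$ and $C$ denote positive absolute constants that may change from line to line.

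**Definition 2.1.** The operator $\mathcal A$ has the Cartesian $P_*(\kappa)$-property if $\sum_j h(\langle x_j,(\mathcal Ax)_j\rangle)\ge0$ for all $x\in\mathcal V$.

**Lemma 2.2** ([6]; [7, Lemma 3.2]).

(i) *For $u,x\in\operatorname{int}\mathcal K$, the operator $P(u)$ is a positive definite automorphism of $\mathcal K$, and*

$$P(u)^{1/2}=P(u^{1/2}),\quad P(P(u)x)=P(u)P(x)P(u),\quad (P(u)x)^{-1}=P(u)^{-1}x^{-1}.$$

*Moreover, $P(\exp z)=\exp(2L(z))$ for all $z$.*

(ii) *For $x,s\in\operatorname{int}\mathcal K$ there is a unique $\bar w\in\operatorname{int}\mathcal K$, the scaling point, with $x=P(\bar w)s$.*

(iii) *A simple EJA either has dimension $27$ and rank $3$, or is isomorphic to a unital subalgebra of real symmetric matrices on which the matrix trace is a constant multiple of $\mathbf{Tr}$.*

(iv) *If $c_1,c_2$ are two members of a Jordan frame of a simple EJA, there is an element $c_{12}$ with $c_1\diamond c_{12}=c_2\diamond c_{12}=c_{12}/2$ and $c_{12}^2=c_1+c_2$, whose product with the other members is zero.*

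The next lemma controls the motion of the scaling independently of the rank.

**Lemma 2.3.** *Let $u(t)$ be a smooth curve in the interior of the cone of a simple EJA, and let $X:=P(u)^{-1/2}\frac{d}{dt}P(u)^{1/2}$. Then, for every $y$,*

$$\max\{\|Xy\|,\|X^Ty\|\}\le13\,\|P(u)^{-1/2}\dot u\|\,\|y\|_{\rm sp}.$$

*Proof.* Note that $Xe=P(u)^{-1/2}\dot u$. If $Y$ is the product of a positive definite and a symmetric matrix, its spectrum is real. Hence $\operatorname{tr}Y^2\ge0$, that is, $2\|Y\|_F^2\le\|Y+Y^T\|_F^2$.

In a matrix algebra, put $g=u^{1/2}$ and $Y=g^{-1}\dot g$. Then $Xy=Yy+yY^T$ and $X^Ty=Y^Ty+yY$, which gives the claim with the constant $\sqrt2$.

In the remaining case we take $Y=X$. Differentiating the second identity in Lemma 2.2(i) gives $X+X^T=2L(Xe)$, so $\|X\|\le\sqrt{54}\,\|Xe\|$. Since $\|y\|\le\sqrt3\|y\|_{\rm sp}$ and $\sqrt{162}<13$, the claim follows. □

## 3. The weighted path and the Newton operator

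Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property, and let $(x,s)$ be strictly feasible with scaling point $\bar w$. For any direction with $\Delta s=\mathcal A\Delta x$, put

$$v:=P(\bar w)^{-1/2}x=P(\bar w)^{1/2}s,\qquad d_x:=P(\bar w)^{-1/2}\Delta x,\qquad d_s:=P(\bar w)^{1/2}\Delta s,$$

and let $p:=d_x+d_s$ and $q:=d_x-d_s$. Then $|p_j|^2-|q_j|^2=4\langle\Delta x_j,\Delta s_j\rangle$. By Definition 2.1, $p=0$ forces $q=0$, so $\Delta x\mapsto p$ is bijective. Hence $q=Qp$ for a linear operator $Q$, which we call the *Newton operator*, and

$$\sum_jh\big(|p_j|^2-|(Qp)_j|^2\big)\ge0\qquad\text{for all }p\in\mathcal V. \tag{2}$$

The pair $(x,s)$ is a *$w$-center* if $v=w$. The weighted path consists of centers for the positive multiples of $w$. The direction of [13] is defined by $p=2(w-v)$. Equivalently, the new iterate $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ is the unique solution of

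$$s^+=\mathcal Ax^++b,\qquad P(\bar w)^{-1/2}x^++P(\bar w)^{1/2}s^+=2w. \tag{3}$$

It satisfies

$$x^+=P(\bar w)^{1/2}(w+q/2),\qquad s^+=P(\bar w)^{-1/2}(w-q/2). \tag{4}$$

The following consequence of (2) is invariant under transposition. For the orthant, compare [20] and [12, Theorem 1.1].

**Lemma 3.1.** *Let $Q$ satisfy (2). Then $I-\Delta Q$ is invertible for every block-diagonal operator $\Delta$ with $\|\Delta\|\le1/2$, and*

$$\|Qp\|^2\le4H^2\sum_j\big(|p_j|-\tfrac12|(Qp)_j|\big)_+^2\qquad\text{for all }p. \tag{5}$$

*Both statements also hold for $Q^T$.*

*Proof.* Let $q=Qp$ and $u_j=(|p_j|-|q_j|/2)_+$. Then $|p_j|^2\le2u_j^2+|q_j|^2/2$, so (2) gives $0\le2H^2\|u\|^2-\|q\|^2/2$. This is (5).

It follows that $\|Qp\|\le2H\|p-\Delta Qp\|$. Thus $I-\Delta Q$ is invertible and $\|Q(I-\Delta Q)^{-1}\|\le2H$. Transposing gives $\|Q^T(I-\Delta^TQ^T)^{-1}\|\le2H$. For given $p'$ and $q'=Q^Tp'$, we can choose $\Delta$ so that the blocks of $p'-\Delta^Tq'$ have norms $(|p'_j|-|q'_j|/2)_+$. This proves (5) for $Q^T$. □

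## 4. The algorithm

Proximity to the target is measured by $\delta(x,s;w):=\|w-v\|/\lambda_{\min}(w)$. We state the method of [13] with its parameters left free.

> **Algorithm 1.**
>
> **Step 0.** Take $\varepsilon>0$, $\tau\ge0$, $\theta\in(0,1)$, a weight $w^0\in\operatorname{int}\mathcal K$, and a strictly feasible $(x^0,s^0)$ with $\mathbf{Tr}(x^0\diamond s^0)=\|w^0\|^2$ and $\delta(x^0,s^0;w^0)\le\tau$. Put $k=0$.
>
> **Step 1.** Stop if $\mathbf{Tr}(x^k\diamond s^k)\le\varepsilon$.
>
> **Step 2.** Obtain $(x^{k+1},s^{k+1})$ from (3), using the scaling point of $(x^k,s^k)$ and the target $(1-\theta)^kw^0$.
>
> **Step 3.** Increase $k$ by one and return to Step 1.

The values used in [13] are $\tau=1/(1+4\kappa)$ and $\theta=1/\big(5(1+4\kappa)\sqrt{r\delta_c(w^0)}\big)$.

## 5. Convergence analysis

A step leaves an error of order $\chi_j|q_j|$ in block $j$, and the next step multiplies this error by $Q$. Since $\|Q\|$ can be of order $H$, the Frobenius norm handles only $\chi_j=O(1/H)$. We first construct a better norm.

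### 5.1. A block scaling of the Newton operator

In this subsection, $Q$ satisfies (2), and $\gamma_1,\dots,\gamma_N\ge0$ are numbers with $\sum_j\gamma_j\le1$. All Gaussian vectors are centered and may be degenerate.

**Lemma 5.1.** *Let $p,q$ be jointly Gaussian with $\mathbb E|p|^2=\pi^2$ and $\mathbb E|q|^2=\sigma^2$. Put $\alpha=\pi/(\pi+\sigma)$, with $\alpha=0$ if $\pi=0$, and put $\varrho=(|p|-|q|/8)_+$. Then*

$$\mathbb P(\varrho>0)\le C\alpha,\qquad \mathbb E\varrho^2\le C\alpha\pi^2,\qquad \mathbb P(|q|\ge\sigma/2)\ge3/16.$$

*Proof.* The last bound is the Paley–Zygmund inequality, since $\mathbb E|q|^4\le3\sigma^4$. For the others we may assume $\pi=1$. Write $|p|^2=g^TAg$ and $|q|^2=g^TBg$, where $g$ is standard normal, $A,B\succeq0$, $\operatorname{tr}A=1$ and $\operatorname{tr}B=\sigma^2$. On the event $\varrho>0$,

$$1+|p|^2\le8\exp(|p|^2/8)\le8\exp\big(|p|^2/4-|q|^2/512\big).$$

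The right-hand side has expectation $8\det(I-A/2+B/256)^{-1/2}$. Since $0\prec I-A/2\preceq I$, this determinant is at least

$$\det(I-A/2)\,(1+\operatorname{tr}B/256)\ge\tfrac12(1+\sigma^2/256).$$

Hence $\mathbb E[(1+|p|^2)\mathbf 1_{\varrho>0}]\le C/(1+\sigma)$, as required. □

**Lemma 5.2.** *Let $q=Qp$, $q'=Q^Tp'$ and $u_1,\dots,u_N\ge0$. Put $\varrho_j=(|p_j|-|q_j|/8)_+$ and $\varrho'_j=(|p'_j|-|q'_j|/8)_+$. There is $\Psi\in\mathcal V$ such that*

$$\sum_ju_j|q'_j|-\sum_j\big(|p_j||q'_j|+|p'_j||q_j|\big)\le\|\varrho'\|\,\|\Psi\|, \tag{6}$$

*and such that, with $\psi_j(t):=(u_j-|\Psi_j+tq_j|/8)_+$,*

$$\|\Psi+tq\|\le2H\big(\|\varrho\|+\|\psi(t)\|\big)\qquad\text{for }|t|\le1. \tag{7}$$

*Proof.* Using blocks of rank at most one, choose block-diagonal $\Delta,\Delta'$ of norm at most $1/8$ such that

$$p=\Delta q+f,\qquad p'=\Delta'^Tq'+f',\qquad |f_j|=\varrho_j,\qquad |f'_j|=\varrho'_j,$$

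and such that $\|\Delta_j\||q_j|\le|p_j|$ and $\|\Delta'_j\||q'_j|\le|p'_j|$. Choose $U\in\mathcal V$ with $|U_j|=u_j$ and $\langle U_j,q'_j\rangle=u_j|q'_j|$.

For $\vartheta\in[0,1]^N$, put $\Theta_j=\vartheta_j\Delta_j+(1-\vartheta_j)\Delta'_j$. By Lemma 3.1, the system

$$R=U+\Theta\Psi,\qquad \Psi=QR$$

has a unique solution, which is continuous in $\vartheta$. Brouwer's theorem gives $\vartheta$ with $\vartheta_j=|q_j|/\max\{|q_j|,|\Psi_j|\}$ if $q_j\ne0$, and $\vartheta_j=0$ otherwise. Put $\Psi^0_j=\vartheta_j\Psi_j$ and $\Psi^1=\Psi-\Psi^0$. Then $|\Psi^0_j|\le|q_j|$ and $|\Psi^1_j|=(|\Psi_j|-|q_j|)_+$.

From $\langle q',R\rangle=\langle p',\Psi\rangle$ we obtain

$$\langle f',\Psi\rangle=\langle q',U\rangle+\langle q',(\Delta-\Delta')\Psi^0\rangle,$$

which implies (6).

Next let $X=\Psi+tq=Q(R+tp)$. Then $|\Psi^1_j|\le|X_j|$ and

$$R+tp=U+tf+\Delta X+(\Delta'-\Delta)\Psi^1.$$

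Therefore $|(R+tp)_j|\le u_j+\varrho_j+\frac38|X_j|$, and (7) follows from (5). □

**Lemma 5.3.** *There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $p,p'$ be Gaussian vectors in $\mathcal V$, and let $q=Qp$ and $q'=Q^Tp'$. Define $\pi_j,\sigma_j,\alpha_j$ from $(p_j,q_j)$ as in Lemma 5.1, and put*

$$\Phi:=\sum_{j:\ \alpha_j>c_1\gamma_j}\alpha_j\pi_j^2 .$$

*Define the primed quantities from $(p',q')$ in the same way. Then*

$$\max\Big\{\sum_j\pi_j\sigma'_j,\ \sum_j\pi'_j\sigma_j\Big\}\le C_1H\sqrt{\Phi\Phi'}.$$

*Proof.* Only the two marginal laws matter, so we take $p$ and $p'$ independent. Lemma 5.2 used only Lemma 3.1, so it also holds for $Q^T$. By symmetry, we may assume that the maximum is $W:=\sum_j\pi_j\sigma'_j>0$.

We use the following observation. Suppose that random variables $Z_j\ge0$ satisfy $\mathbb P(Z_j>0)\le C\alpha_j$ and $\mathbb EZ_j^2\le C\alpha_j\pi_j^2$. If $c_1\le1/(2000C)$, then

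$$\mathbb P\big(\|Z\|^2>2000\,C\Phi\big)\le1/1000. \tag{8}$$

Indeed, the $Z_j$ with $\alpha_j\le c_1\gamma_j$ all vanish except with probability at most $Cc_1$, and Markov's inequality applies to the others.

Put $B=120\cdot2001$ and $u_j=B\pi_j\mathbf 1\{|q_j|\ge\sigma_j/2\}$. The random variable

$$Y:=W^{-1}\sum_j\pi_j\sigma'_j\,\mathbf 1\{|q_j|\ge\sigma_j/2,\ |q'_j|\ge\sigma'_j/2\}$$

lies in $[0,1]$ and has mean at least $(3/16)^2>1/30$. So $Y\ge1/60$ with probability at least $1/60$, and in that case $\sum_ju_j|q'_j|\ge2001W$.

By Markov's inequality, the second sum in (6) is at most $2000W$ except with probability $1/1000$. By Lemma 5.1 and (8), each of the bounds $\|\varrho\|^2\le C\Phi$ and $\|\varrho'\|^2\le C\Phi'$ fails with probability at most $1/1000$. Fix a sample for which all four events hold, and take $\Psi$ from Lemma 5.2. Then

$$W\le C\sqrt{\Phi'}\,\|\Psi\|.$$

Now let $t$ be uniform on $[-1,1]$. If $u_j>0$, then

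$$\mathbb P(\psi_j(t)>0)\le\min\{1,\,8u_j/|q_j|\}\le32B\alpha_j.$$

Also $\psi_j(t)\le u_j\le B\pi_j$. For a small enough absolute $c_1$, (8) therefore gives a value of $t$ for which both $\|\psi(t)\|^2$ and $\|\psi(-t)\|^2$ are at most $C\Phi$. Averaging (7) at $t$ and $-t$ yields $\|\Psi\|\le CH\sqrt\Phi$. □

We now convert this inequality into weights. The minimax step follows the usual change-of-density argument of operator factorization, and the last step is a case of Stein–Weiss interpolation [17]. An operator is called *block-scalar* if it multiplies each block by a positive number.

**Theorem 5.4.** *Let $Q$ satisfy (2), and let $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. There are block-scalar operators $D,E$ such that*

$$\|DQE\|\le C,\qquad D_j\ge H^{-1/2},\qquad E_j\ge H^{-1/2},\qquad D_jE_j=\max\{\gamma_j,H^{-1/2}\}.$$

*Proof.* For $a,a'\in[0,1]^N$, consider the quadratic form in $(p,p')$ given by

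$$\begin{aligned}F_{a,a'}={}&\sum_j\Big(3a_j|p_j|^2-a_j(a_j^2+c_1^2\gamma_j^2)|q_j|^2\Big)\\&+\sum_j\Big(3a'_j|p'_j|^2-a'_j(a_j'^2+c_1^2\gamma_j^2)|q'_j|^2\Big)-\frac{2}{C_1H}\langle p',Qp\rangle,\end{aligned}$$

where $q=Qp$ and $q'=Q^Tp'$.

Let $(p,p')$ be jointly Gaussian. Choose $a_j=\alpha_j$ if $\alpha_j>c_1\gamma_j$ and $a_j=0$ otherwise, and choose $a'$ in the same way. Since $\alpha_j\sigma_j\le\pi_j$ and $\mathbb E\langle p',Qp\rangle\le\sum_j\pi'_j\sigma_j$, Lemma 5.3 gives

$$\mathbb EF_{a,a'}\ge\Phi+\Phi'-2\sqrt{\Phi\Phi'}\ge0.$$

The expectation is linear in the covariance of $(p,p')$ and concave in $(a,a')$. Apply the minimax theorem [16] over the covariances of trace one. It gives a single pair $(a,a')$ for which the form $F_{a,a'}$ is nonnegative.

Put $\hat a_j=\max\{a_j,H^{-2}\}$ and $\hat a'_j=\max\{a'_j,H^{-2}\}$. Taking first $p'=0$ and then $p'_j=q_j/(3C_1H\hat a'_j)$, we find

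$$\sum_ja_j(a_j^2+\gamma_j^2)|q_j|^2\le C\sum_ja_j|p_j|^2,\qquad \sum_j\frac{|q_j|^2}{H^2\hat a'_j}\le C\sum_ja_j|p_j|^2.$$

Let $m_j=1/(H^2\hat a_j\hat a'_j)$, and note that $\hat a_j(\hat a_j^2+\gamma_j^2)\le a_j(a_j^2+\gamma_j^2)+2H^{-2}$. The two inequalities and their primed counterparts then give $\|D'QE'\|\le C$ and $\|D''QE''\|\le C$, where

$$D_j'^2=\hat a_j(\hat a_j^2+\gamma_j^2+m_j),\quad E_j'^2=\frac1{\hat a_j},\quad D_j''^2=\frac1{\hat a'_j},\quad E_j''^2=\hat a'_j(\hat a_j'^2+\gamma_j^2+m_j).$$

Set $D=(D'D'')^{1/2}$ and $E=(E'E'')^{1/2}$. The operator $(DQE)^T(DQE)$ is similar to $(D'QE')^T(D''QE'')$, so $\|DQE\|\le C$. Furthermore, $D_j^4\ge\hat a_jm_j/\hat a'_j\ge H^{-2}$, and likewise $E_j^4\ge H^{-2}$. Finally,

$$(D_jE_j)^4=(\hat a_j^2+\gamma_j^2+m_j)(\hat a_j'^2+\gamma_j^2+m_j)\ge\gamma_j^4+m_j(\hat a_j^2+\hat a_j'^2)\ge\gamma_j^4+2H^{-2}.$$

Decrease $D_j$ and $E_j$ towards $H^{-1/2}$ until their product has the required value. This does not increase $\|DQE\|$. □

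### 5.2. The effect of a full NT-step

**Lemma 5.5.** *Suppose that a step with target $w$ satisfies $\omega_j:=|q_j|/\lambda_{\min}(w_j)\le1$ for all $j$. Then $(x^+,s^+)$ is strictly feasible. Let $\bar w^+$ and $v^+$ be its scaling point and scaled point, and let $\Gamma:=P(\bar w^+)^{-1/2}P(\bar w)^{1/2}$. Then*

$$\|\Gamma_j-I\|+\|\Gamma_j^{-T}-I\|\le C\omega_j,\qquad |v_j^+-w_j|\le C\big(\chi_j(w)+\omega_j\big)|q_j|.$$

*Proof.* Feasibility follows from (4). We work in one block, omit $j$, and put $\lambda=\lambda_{\min}(w)$.

Let $\exp z$ be the scaling point of $(w+q/2,\,w-q/2)$. By Lemma 2.2, $\bar w^+=P(\bar w)^{1/2}\exp z$ and $\tanh(L(z))w=q/2$. Taking the inner product with $\tanh z$ gives

$$\lambda|\tanh z|^2\le\langle w,\tanh^2z\rangle\le|\tanh z|\,|q|/2.$$

Hence $|\tanh z|\le\omega/2$, and so $|z|\le\omega$.

The curve $u(t)=P(\bar w)^{1/2}\exp(tz)$ satisfies $|P(u)^{-1/2}\dot u|=|z|$. Let $X$ be as in Lemma 2.3 and put $\Gamma(t)=P(u(t))^{-1/2}P(\bar w)^{1/2}$. Then $\frac d{dt}\Gamma=-X\Gamma$ and $\frac d{dt}\Gamma^{-T}=X^T\Gamma^{-T}$. Lemma 2.3 and Gronwall's inequality give, at $t=1$,

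$$\max\{|\Gamma y-y|,\ |\Gamma^{-T}y-y|\}\le(\exp(13\omega)-1)\|y\|_{\rm sp}\le C\omega\|y\|_{\rm sp}. \tag{9}$$

This proves the first estimate.

Since $v^+=\Gamma(w+q/2)=\Gamma^{-T}(w-q/2)$, we have

$$2(v^+-w)=\lambda(\Gamma e+\Gamma^{-T}e-2e)+(\Gamma+\Gamma^{-T}-2I)(w-\lambda e)+\tfrac12(\Gamma-\Gamma^{-T})q.$$

Because $\Gamma^{-T}e=(\Gamma e)^{-1}$, the first term equals $-\lambda(\Gamma e-e)\diamond(\Gamma^{-T}e-e)$. By (9), the three terms have norms at most $C\lambda\omega^2$, $C\lambda\chi\omega$ and $C\omega|q|$. As $\lambda\omega=|q|$, the second estimate follows. □

### 5.3. Complexity analysis

**Theorem 5.6.** *There is an absolute constant $c_*>0$ with the following property. Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property, let $\varepsilon<\mathbf{Tr}(x^0\diamond s^0)$, and suppose that the data of Step 0 satisfy*

$$\Sigma_\kappa(w^0)\le c_*,\qquad \max\Big\{\tau,\ \theta\sqrt{r\delta_c(w^0)}\Big\}\le\frac{c_*}{(1+4\kappa)^{3/4}\log(2+\kappa)}. \tag{10}$$

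*Then all iterates of Algorithm 1 are strictly feasible, and the number of iterations is at most*

$$1+\left\lceil\frac1{2\theta}\log\frac{\mathbf{Tr}(x^0\diamond s^0)}{\varepsilon}\right\rceil.$$

*Proof.* Write $w=w^0$, and scale the problem so that $\lambda_{\min}(w)=1$. Then $1\le\|w\|\le\sqrt{r\delta_c(w)}$. Let $p^k,q^k$ be the vectors $p,q$ of iteration $k$, divided by $(1-\theta)^k$.

Let $C_2\ge1$ be the absolute constant in (13) below, and let $\varsigma>0$ be a sufficiently small absolute constant. Put

$$T=\lceil\log_2(2C_2H)\rceil,\qquad \eta=\frac{\varsigma}{T\sqrt H}.$$

For small $c_*$, assumption (10) implies

$$\Sigma_\kappa(w)\le\varsigma,\qquad \max\{\tau,\theta\|w\|\}\le\frac{\eta}{20C_2H}. \tag{11}$$

We prove by induction that $\|q^k\|\le\eta$. Suppose this holds for all indices below $k$. By Lemma 5.5, the iterates up to $(x^k,s^k)$ are strictly feasible. The same lemma and the update of the target give

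$$|p^{i+1}_j|\le4\theta|w_j|+C(\chi_j+\eta)|q^i_j|\qquad(i<k). \tag{12}$$

In particular, $\|p^i\|\le\eta$ for $1\le i\le k$. Also $\|p^0\|\le2\tau$.

Put $\gamma_j=\chi_j/\varsigma$ for the blocks counted in $\Sigma_\kappa(w)$, and $\gamma_j=0$ for the others. The latter blocks satisfy $\chi_j\le\varsigma H^{-1/2}$. Apply Theorem 5.4 to the Newton operator $Q_k$ of iteration $k$. Its weights satisfy

$$\chi_j+\eta\le2\varsigma D_jE_j,\qquad H^{-1/2}E_j^{-1}\le D_j\le E_j^{-1}.$$

These weights also serve for the preceding $T$ iterations. Let $\max\{0,k-T\}\le i\le k$. Scale the direction of iteration $i$, divided by $(1-\theta)^i$, with the scaling point of iteration $k$. This produces vectors $\hat p$ and $\hat q=Q_k\hat p$. The change of scaling multiplies $d_x$ by a product of at most $T$ operators $\Gamma$ from Lemma 5.5, and $d_s$ by the inverse transpose of that product. Hence

$$|\hat p_j-p^i_j|+|\hat q_j-q^i_j|\le C\varsigma H^{-1/2}\big(|p^i_j|+|q^i_j|\big).$$

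From $\|D\hat q\|\le C\|E^{-1}\hat p\|$ we obtain $\|Dq^i\|\le C\|E^{-1}p^i\|+C\varsigma\|Dq^i\|$. For small $\varsigma$, this gives

$$\|Dq^i\|\le C_2\|E^{-1}p^i\|, \tag{13}$$

where $C_2$ depends on neither $\varsigma$ nor $T$.

For $i<k$ in this range and small $\varsigma$, (12) and (13) imply

$$\|E^{-1}p^{i+1}\|\le4\theta\sqrt H\,\|w\|+\tfrac12\|E^{-1}p^i\|.$$

We iterate this from $i=\max\{0,k-T\}$ and use (13) and (11) to get

$$\|q^k\|\le\sqrt H\,\|Dq^k\|\le C_2H\big(8\theta\|w\|+2\tau+2^{-T}\eta\big)\le\eta.$$

This completes the induction, so all iterates are strictly feasible.

Finally, (4) gives $\langle x^{k+1},s^{k+1}\rangle\le(1-\theta)^{2k}\|w\|^2$, and the iteration bound follows. □

The parameters of [13] satisfy the second condition in (10) once $\kappa$ exceeds an absolute constant. After multiplication by a suitable absolute constant, they satisfy it for all $\kappa$.

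## 6. Failure of the algorithm

We now prove the converse. We couple the blocks so that their rotation errors reinforce each other and grow by a factor of order at least $\Sigma_\kappa(w)$ in each iteration.

### 6.1. The coupling matrix

The next proof contains a sampling inequality for perturbed equispaced nodes, of the kind studied in [1, 2]. We derive it from a classical residue identity for interlacing nodes, because we need an explicit constant when neighboring nodes may almost meet.

**Lemma 6.1.** *Let $n\ge3$ be odd with $200n^2\le H$. There is a skew-symmetric $n\times n$ matrix $S$ with $|S_{jl}-\operatorname{sgn}(l-j)|\le1/100$ and*

$$\sum_jh\big(\xi_j^2-(S\xi)_j^2\big)\ge0\qquad\text{for all real }\xi. \tag{14}$$

*Its principal submatrices have the same properties.*

*Proof.* Let $a=1-1/(200n)$, and let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $(n-1)/2$. For $f\in\mathcal T$, put

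$$x_j=f(2\pi j/n),\qquad y_j=f(2\pi(j+a)/n),\qquad 0\le j<n.$$

The sum of $f^2$ is the same over every equispaced grid of $n$ points. Thus $y=M_ax$ for an orthogonal circulant matrix $M_a$.

Choose arbitrary nodes $\vartheta_j\in[2\pi j/n,\,2\pi(j+a)/n]$. Let $\mu_k=\pi(2k+1+a)/n$ be the midpoints of the gaps between these intervals, and put

$$A(t)=\prod_j\sin\frac{t-\vartheta_j}2,\qquad B(t)=\sin\frac{n(t-\mu_0)}2.$$

Then $|B(\vartheta_j)|\ge\sin(\pi(1-a)/2)\ge1-a$.

The function $f^2/(AB)$ is $2\pi$-periodic and tends to zero as $|\operatorname{Im}t|\to\infty$, so its residues in a period sum to zero. Since the zeros of $A$ and $B$ alternate, this says that

$$\sum_k\frac{2f(\mu_k)^2}{n|A(\mu_k)|}=\sum_j\frac{f(\vartheta_j)^2}{|A'(\vartheta_j)B(\vartheta_j)|}. \tag{15}$$

Applying (15) to $A(t)/\sin((t-\vartheta_j)/2)\in\mathcal T$ gives $|A(\mu_k)|\le2n|A'(\vartheta_j)|/|B(\vartheta_j)|$ for all $j,k$. Hence each coefficient on the right of (15) is at most $n^2/(1-a)^2\le H^2$ times each coefficient on the left. Consequently,

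$$\|x\|^2\le H^2\sum_jf(\vartheta_j)^2.$$

Given $f$, let $\vartheta_j$ be a zero of $f$ if $x_jy_j\le0$. Otherwise let it be the endpoint at which $|f|$ is smaller. Then $f(\vartheta_j)^2\le(x_jy_j)_+$, and so

$$\sum_j(-x_jy_j)_+\le\|x\|\|y\|=\|x\|^2\le H^2\sum_j(x_jy_j)_+ .$$

The skew-symmetric matrix $S_a=(I-M_a)(I+M_a)^{-1}$ maps $x+y$ to $x-y$. It therefore satisfies (14).

It remains to estimate the entries. The circulant $S_a$ has eigenvalues $-\mathrm i\tan(\pi ak/n)$ for $|k|\le(n-1)/2$. The matrix $M_1$ is the cyclic shift, and $S_1=\sum_{k=1}^{n-1}(-M_1)^k$ has entries $(-1)^{l-j}\operatorname{sgn}(l-j)$. In particular, $\sum_k\sec^2(\pi k/n)=n+\|S_1\|_F^2=n^2$. Thus every entry of $S_a-S_1$ has absolute value at most

$$\frac1n\cdot\frac{\pi(1-a)}2\sum_k\sec^2\frac{\pi k}n=\frac\pi{400}<\frac1{100}.$$

Conjugating $S_a$ by $\operatorname{diag}((-1)^j)$ gives $S$. For a principal submatrix, extend $\xi$ by zeros. The added terms in (14) are nonpositive, so the inequality is inherited. □

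**Lemma 6.2.** *Let $\Sigma_\kappa(w)>0$ and $\rho_j:=\chi_j(w)/8$. There are a set $J$ of at most $H$ blocks with $\rho_j>0$, and a $J\times J$ matrix $S$ satisfying (14) and $|S_{jl}|\le2$, such that*

$$\Lambda:=\sum_{j\in J}\rho_j\ge c\,\Sigma_\kappa(w).$$

*Moreover, $S\operatorname{diag}(\rho)$ has a complex eigenpair $(\nu,\zeta)$ with $|\nu|\ge\Lambda/3$ and $\min_j|\zeta_j|\ge\|\zeta\|_\infty/4$.*

*Proof.* Let $n$ be the largest positive odd integer with $200n^2\le H$, or $n=1$ if there is none. Let $J$ index the positive numbers among the $n$ largest $\rho_j$. Since $n\ge c\lceil\sqrt H\rceil$, we have $\Lambda\ge c\Sigma_\kappa(w)$.

If some $j\in J$ has $\rho_j\ge\Lambda/3$, replace $J$ by $\{j\}$ and take $S=(1)$. All the claims then hold.

Otherwise $n\geq|J|\geq4$. Number $J$ as $1,\dots,|J|$, and take for $S$ a principal submatrix from Lemma 6.1. We can split $J$ into an initial and a final segment whose $\rho$-sums $\Lambda_1,\Lambda_2$ lie in $[\Lambda/3,2\Lambda/3]$. Test the skew-symmetric matrix $(\sqrt{\rho_j}S_{jl}\sqrt{\rho_l})$ on the restrictions of $\sqrt\rho$ to the two segments. Its norm is at least $0.99\sqrt{\Lambda_1\Lambda_2}$. Hence $S\operatorname{diag}(\rho)$ has a purely imaginary eigenvalue $\nu$ with $0.46\Lambda\le|\nu|\le1.01\Lambda$.

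Normalize its eigenvector by $\|\zeta\|_\infty=1$, and put $\phi_j=\sum_{l>j}\rho_l\zeta_l-\sum_{l\le j}\rho_l\zeta_l$. The eigenvalue equation gives

$$\phi_{j-1}=(\nu+\rho_j)\zeta_j+\epsilon_j,\qquad \phi_j=(\nu-\rho_j)\zeta_j+\epsilon_j,\qquad |\epsilon_j|\le\Lambda/100.$$

As $\nu$ is imaginary, $\big||\phi_{j-1}|^2-|\phi_j|^2\big|\le0.04\rho_j\Lambda$. Some $|\phi_j|$ is at least $0.45\Lambda$, so all of them are at least $0.4\Lambda$. Since $|\nu-\rho_j|\le1.35\Lambda$, we conclude that $|\zeta_j|\ge0.39/1.35>1/4$. □

### 6.2. The step in a block of rank two

Let $\mathbb S^2$ be the algebra of symmetric $2\times2$ matrices, and put

$$c_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad c_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad c_{12}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad G=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

For $w=\lambda\operatorname{diag}(1+\chi,1)$, $u\in\mathbb S^2$ and $t\in\mathbb R$, consider the pair

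$$x=G(w+u+tc_2)G,\qquad s=G^{-1}(w+u-tc_2)G^{-1}. \tag{16}$$

We write $\xi$ for the off-diagonal entry of $u$.

**Lemma 6.3.** *There are absolute constants $c,C$ such that the following holds for all $\lambda\ge1$ and $\chi\ge0$. If $|t|+|u|\le c$, then $x$ and $s$ are positive definite. If, in addition, the pair (16) with parameters $(u^+,t^+)$ satisfies the second equation of (3) for the scaling point of $(x,s)$, then, with $\rho=\chi/8$,*

$$|\xi^+-\rho t|\le C|t|\Big(\chi(|t|+|u|)+|\xi|(|t|+|t^+|)\Big), \tag{17}$$

$$|u^+-\rho t\,c_{12}|\le C|t|\Big((1+\chi)(|t|+|u|)+|t^+|\Big). \tag{18}$$

*Proof.* Positive definiteness is clear. By homogeneity it suffices to treat $\lambda=1$. Put $y=w+u$, $\tilde x=y+tc_2$ and $\tilde s=y-tc_2$. The formula for the square root of a $2\times2$ matrix shows that the scaling point of $(\tilde x,\tilde s)$ is

$$\exp z=(\tilde x\tilde s)^{1/2}\tilde s^{-1}=\frac{\tilde x+\mu\operatorname{adj}\tilde s}{\sqrt{\operatorname{tr}(\tilde x\tilde s)+2\mu\det\tilde s}},\qquad \mu=\sqrt{\frac{y_{22}+t-\xi^2/y_{11}}{y_{22}-t-\xi^2/y_{11}}}.$$

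Divide the numerator and denominator of $\exp z$ by $1+\chi$. This shows that $z$ is a smooth function of $(u,t,1/(1+\chi))$ near the compact set $\{0\}\times\{0\}\times[0,1]$. It vanishes when $t=0$, it is diagonal when $\xi=0$, and $\partial_tz=c_2$ at $(u,t)=(0,0)$. Hence, uniformly in $\chi$,

$$|z-tc_2|\le C|t|(|t|+|u|),\qquad |z_{12}|\le C|t||\xi|. \tag{19}$$

The scaling point of $(x,s)$ is $\bar w=G\exp(z)G$. The matrix $U(z):=\bar w^{-1/2}G\exp(z/2)$ is orthogonal and smooth in $z$, with $U(0)=I$. Since $G\exp(z/2)U^T$ is symmetric, the derivative $\dot U$ at $0$ in the direction $c_2$ is a skew-symmetric matrix for which $G(c_2/2+\dot U^T)$ is symmetric. This gives

$$\dot U=\frac18\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \dot U^Tc_1+c_1\dot U=\frac18c_{12}.$$

The second equation of (3) reads $\cosh(L(z))(w+u^+)-t^+\sinh(L(z))c_2=U^TwU$. As $w=I+\chi c_1$, it follows that

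$$w+u^+=\operatorname{sech}z+\chi\operatorname{sech}(L(z))(U^Tc_1U)+t^+\tanh(L(z))c_2.$$

The first term is $I+O(|z|^2)$, with off-diagonal entry $O(|z||z_{12}|)$. The third term is $O(|t^+||z|)$, with off-diagonal entry $O(|t^+||z_{12}|)$. Here we used that both terms are diagonal when $z$ is. By (19), the second term is

$$\chi c_1+\rho t\,c_{12}+O\big(\chi|t|(|t|+|u|)\big).$$

Adding these estimates and using (19) again proves (17) and (18). □

### 6.3. The counterexample

**Theorem 6.4.** *There is an absolute constant $C_*$ with the following property. Let $\kappa\ge0$, let $w\in\operatorname{int}\mathcal K$ satisfy $\Sigma_\kappa(w)\ge C_*$, and let $0<\theta\le1/2$. There are a Cartesian $P_*(\kappa)$-SCLCP over $\mathcal K$ and an exact $w$-center $(x^0,s^0)$ of it such that, for all sufficiently small $\varepsilon$, Algorithm 1 with $w^0=w$ produces an iterate $s^k\notin\mathcal K$ with $k\le C\log(H/\theta)$.*

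*Proof.* Take $J,S,\Lambda,\nu,\zeta$ from Lemma 6.2. By the choice of $C_*$, we may assume that $\Lambda$ exceeds any given absolute constant. In particular, $|\nu|\ge12$. Scale $w$ so that $\min_{j\in J}\lambda_{\min}(w_j)=1$, and let $j_0$ attain this minimum. Normalize $\zeta$ by $\zeta_{j_0}=3$, so that $\|\zeta\|_\infty\le12$.

*A linear model.* For $k\ge1$, put $f_k=(1-\theta)^{1-k}-1$. Then $f_1=0$, $f_2\ge\theta$, and $f_{k+1}\le3f_k$ for $k\ge2$. Define $F_1=0$ and $F_{k+1}=\nu F_k+f_{k+1}$. Summing a geometric series gives

$$\tfrac23f_2|\nu|^{k-2}\le|F_k|\le\tfrac43f_2|\nu|^{k-2}\qquad(k\ge2).$$

Let $k_*$ be the least integer with $\theta|\nu|^{k_*-2}\ge36H^2$. Then $k_*\le C\log(H/\theta)$. Put

$$\beta=\operatorname{Re}(\zeta/F_{k_*}),\qquad \bar t^{\,k}=\operatorname{Re}(F_k\zeta/F_{k_*}),\qquad m_k=|\nu|^{k-k_*}.$$

We have $\|\beta\|\le1/(2H)$ and

$$\bar t^{\,k+1}=S\operatorname{diag}(\rho)\bar t^{\,k}+f_{k+1}\beta,\qquad \|\bar t^{\,k}\|_\infty\le24m_k,\qquad \bar t^{\,k_*}_{j_0}=3. \tag{20}$$

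*The problem.* Fix a Jordan frame of $w$. For $j\in J$, let $c^j_1$ and $c^j_2$ be members belonging to the largest and the smallest eigenvalue of $w_j$, and choose $c^j_{12}$ by Lemma 2.2(iv). The frame and the elements $c_{12}^j$ span a subalgebra $\mathcal U$. It is a product of one copy of $\mathbb S^2$ for each $j\in J$ and of copies of $\mathbb R$. Let $g\in\mathcal U$ equal $G$ on each $\mathbb S^2$ and $1$ on each $\mathbb R$.

For $y\in\mathcal V$, define

$$\xi_j(y)=\tfrac12\langle y,c^j_{12}\rangle,\qquad \ell(y)=\frac{\langle y,c^{j_0}_1\rangle}{1+\chi_{j_0}},\qquad Qy=\sum_{j\in J}\big(S\xi(y)-\ell(y)\beta\big)_j\,c^j_2.$$

Then $Q^2=0$, $\xi(w)=0$ and $\ell(w)=1$. Let

$$\mathcal A=P(g)^{-1}(I-2Q)P(g)^{-1},\qquad b=2P(g)^{-1}Qw.$$

The graph of $\mathcal A$ consists of the pairs $\big(P(g)(y+Qy),\,P(g)^{-1}(y-Qy)\big)$, whose block inner products are $|y_j|^2-|(Qy)_j|^2$. For $j\in J$ we have

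$$|y_j|^2\ge2\xi_j^2+\mathbf 1_{j=j_0}\,\ell^2,\qquad |(Qy)_j|^2\le2(S\xi)_j^2+2\beta_j^2\ell^2.$$

By (14) and the bounds on the slopes of $h$,

$$\sum_jh\big(|y_j|^2-|(Qy)_j|^2\big)\ge(1-2H^2\|\beta\|^2)\,\ell^2\ge0.$$

So $\mathcal A$ has the Cartesian $P_*(\kappa)$-property.

The solutions of $s=\mathcal Ax+b$ are the pairs

$$x=P(g)\Big(y+\sum_{j\in J}t_jc_2^j\Big),\qquad s=P(g)^{-1}\Big(y-\sum_{j\in J}t_jc_2^j\Big),\qquad t=S\xi(y)+(1-\ell(y))\beta.$$

We start from $y=w$, $t=0$. This pair has scaling point $g^2$ and is an exact $w$-center.

*The iterates.* System (3) is uniquely solvable and its operators preserve $\mathcal U$, so the iterates lie in $\mathcal U$. For $k\ge1$, write the parameters $(y,t)$ of the $k$-th iterate as $(1-\theta)^{k-1}(w+u^k,t^k)$, and put $\xi^k=\xi(u^k)$. Then $u^1=0$, $t^1=0$ and

$$t^k=S\xi^k+\big(f_k-\ell(u^k)\big)\beta. \tag{21}$$

By (3), $u^k$ vanishes on the copies of $\mathbb R$. Multiplying a pair by a positive number does not change its scaling point. Hence, on each copy of $\mathbb S^2$, consecutive pairs $(u^k_j,t^k_j)$ are related as in Lemma 6.3.

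We claim that, for $1\le k\le k_*$ and $j\in J$,

$$\|t^k-\bar t^{\,k}\|_\infty\le m_k^2,\qquad |\xi^k_j|\le\rho_jm_k,\qquad |u^k_j|\le110\,m_k. \tag{22}$$

This is clear for $k=1$. Suppose it holds for some $k<k_*$. Then $\|t^k\|_\infty\le25m_k$ and $m_k\le3m_{k+1}/\Lambda\le3/\Lambda$. So Lemma 6.3 applies, and the $k$-th iterate is strictly feasible. With $T=\|t^{k+1}\|_\infty$, the lemma gives

$$|\xi^{k+1}_j-\rho_jt^k_j|\le C\rho_jm_k^2(1+T),\qquad |u^{k+1}_j-\rho_jt^k_jc^j_{12}|\le Cm_k(m_{k+1}+T). \tag{23}$$

The second estimate also bounds $|\ell(u^{k+1})|$. Subtracting (20) from (21), we obtain

$$\begin{aligned}\|t^{k+1}-\bar t^{\,k+1}\|_\infty&\le2\Lambda m_k^2+C\Lambda m_k^2(1+T)+Cm_k(m_{k+1}+T)\\&\le\frac C\Lambda\,m_{k+1}(m_{k+1}+T).\end{aligned}$$

For large $\Lambda$, this implies first that $T\le25m_{k+1}$, and then the first bound in (22) for $k+1$. Now (23) gives

$$|\xi^{k+1}_j|\le C\rho_jm_k\le\rho_jm_{k+1},\qquad |u^{k+1}_j|\le\big(75\sqrt2+C/\Lambda\big)m_{k+1}\le110\,m_{k+1}.$$

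This proves the claim.

At $k=k_*$, (20) and (22) give $t^{k_*}_{j_0}\ge2$. By (23), $\langle w+u^{k_*},c_2^{j_0}\rangle\le1+C/\Lambda\le3/2$. Therefore $\langle P(g)s^{k_*},c_2^{j_0}\rangle<0$, and $s^{k_*}\notin\mathcal K$. The earlier iterates have positive gaps, so for small $\varepsilon$ the algorithm does not stop before this step. □

Call a weight *$\kappa$-admissible* if there are $\tau\ge0$ and $\theta\in(0,1/2]$ for which Algorithm 1 with this weight stays strictly feasible on every Cartesian $P_*(\kappa)$-SCLCP over $\mathcal K$, for every $\varepsilon$ and every start allowed by Step 0.

**Corollary 6.5.** (i) *Every weight with $\delta_c(w)\le1+c_*(1+4\kappa)^{-1/4}$ is $\kappa$-admissible. On a product of $\lceil(1+4\kappa)^{1/4}\rceil$ three-dimensional second-order cones, some weight with $\delta_c(w)\le1+C(1+4\kappa)^{-1/4}$ is not.*

(ii) *A weight is $\kappa$-admissible for all $\kappa$ if $\sum_j\chi_j(w)\le c_*$, and only if $\sum_j\chi_j(w)<C_*$.*

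*Proof.* Put $m=\lceil\sqrt H\rceil\le2\sqrt H$. Since $\chi_j\le(\delta_c-1)/2$, the first claim follows from Theorem 5.6. The cone of $\mathbb S^2$ is the three-dimensional second-order cone. For the second claim, apply Theorem 6.4 to $m$ blocks equal to $\operatorname{diag}(1+C_*/m,1)$. Part (ii) follows from the two theorems because $\Sigma_\kappa(w)\le\sum_j\chi_j(w)$, with equality for large $\kappa$. □

## 7. Concluding remarks

For every product of irreducible symmetric cones, the number $\Sigma_\kappa(w)$ decides, up to an absolute constant factor, whether the algorithm of [13] can be run with the weight $w$. Below the threshold, the iteration bound is sublinear in $\kappa$. Above it, neither a smaller update parameter nor an exactly centered start restores the guarantee. The obstruction comes from keeping the direction of the target fixed in the NT-scaled space, and we make no claim about methods based on other target maps, such as those of [3, 4].

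We have not optimized $c_*$ and $C_*$, and weights with $c_*<\Sigma_\kappa(w)<C_*$ are not classified. We also do not claim that the exponent $3/4$ in the iteration bound is best possible.
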